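\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Qx}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Af}{$(\mathbf{A}_f)$}
\newcommand{\AZ}{$(\mathbf{A}_Z)$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Tracking a Ratcheting Capital Benchmark:\\ A Short Proof of the Corrected Verification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

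\begin{document}
\maketitle

\begin{abstract}
This paper revisits the finite horizon problem of Bo, Liao and Yu (2021), in which a fund is kept above a non-decreasing benchmark at the least cost of injected capital. We give a short proof of their verification theorem, in corrected form, under their assumptions: a complete Black--Scholes market with non-zero risk premium, and a positive benchmark growth rate driven by a possibly degenerate factor, with data that are $C^2$ in the factor and have bounded derivatives. The second derivative in the dual variable, which is the hard part of the original proof, is read off from the dual equation instead of being computed. The optimal state is an explicit function of the factor and a reflected Brownian motion. The correction is necessary: besides two signs that must be changed, the value function is $C^1$ but never $C^2$ across the superhedging threshold. The Hamilton--Jacobi--Bellman (HJB) equation holds classically off that surface and in the viscosity sense on it.
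\end{abstract}

\section{Introduction}

Fund managers are commonly judged against a benchmark, and the resulting portfolio problems have been studied under many criteria, see for example \citet{Browne00}, \citet{GKW05} and \citet{YZZ06}. \citet{BLY21}, hereafter BLY, use a formulation that they credit to M.~Larsson and J.~Ruf. The manager may inject capital, the total capital must stay above a non-decreasing benchmark, and the expected discounted injection is minimized. Their main result, Theorem~5.1, identifies the value function as the Legendre transform of the solution to a linear Neumann problem and gives an optimal feedback portfolio. (We use the numbering of the arXiv version.)

The difficulty is to show that the dual solution is classical and has a strictly positive second derivative in the dual variable. The dual operator may be degenerate, its coefficients are unbounded, and the source term is only continuous in time. BLY derive a probabilistic formula for each derivative. For the second derivative in the dual variable this calls for an analysis of difference quotients of Brownian passage times. \citet{BHY23,BHY25} extend the method to several reflecting boundaries by a decomposition-homogenization technique. \citet{BHY26} treat an infinite horizon consumption problem by duality with a reflected dual process, and obtain feedback controls for power utility and a geometric Brownian benchmark, where the dual equation is solved explicitly. We know of no other proof for the general factor model of BLY.

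Our proof keeps the dual function and the inverse transform of BLY, and rests on three observations.
\begin{enumerate}
\item Under the risk-neutral measure, the derivative of the dual function is, up to sign, the price $g$ of the benchmark increments up to a passage time. This time depends neither on the initial date nor on the initial factor. So $g$ inherits its smoothness in those two variables from the price $\xi$ of all remaining increments.
\item In logarithmic coordinates the dual operator commutes with translations. Averaging over a short interval therefore expresses the difference quotient for the one missing derivative through derivatives already known. A cutoff function gives its strict sign. No passage time density is used.
\item The optimal state is $g$ evaluated along a reflected Brownian motion, and the verification argument can be stopped at the threshold $x=\xi$. Neither a weak existence theorem nor a matching of second derivatives at the threshold is needed.
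\end{enumerate}
These steps have classical antecedents. The passage time formula for the first derivative is, before the change of measure, equation (4.20) of BLY, who also use stochastic flows for derivatives in the factor. Recovering a normal derivative from the equation, and bounding it below by a barrier as in Hopf's lemma, are standard in elliptic theory, see \citet[Sections 6.3.2 and 6.4.2]{Evans10}. Writing optimal wealth as a function of the dual process goes back to \citet{KLS87} and \citet{CH89}, and with a regulated dual process to \citet{HP93} and \citet{EJ98}. Apart from elementary calculus and stochastic calculus, we quote only the differentiability of an SDE in its initial value. No result of BLY is assumed.

Theorem~5.1 of BLY is not true as printed. It asserts that the value function is $C^{1,2,2}$ across the threshold, and we show that this fails for all data satisfying the assumptions. The formula for the threshold and the formula for the portfolio above it also contain sign errors. We correct these three points, prove that each correction is forced, and prove all the other assertions of the theorem.

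Sections~\ref{sec:model} and \ref{sec:aux} recall the model and the reflected control problem. Section~\ref{sec:dual} states the regularity results for the dual problem. Section~\ref{sec:verify} contains the verification theorem and its proof. Section~\ref{sec:sharp}, which that proof does not use, justifies the corrections. The results of Section~\ref{sec:dual} are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

\section{Market Model and Tracking Problem}\label{sec:model}

Fix a horizon $T>0$ and a discount rate $\rho\ge0$. Let $(W_s)_{s\ge0}$ be a $d$-dimensional Brownian motion under $\Px$. The interest rate is zero, and the $d$ risky assets have a constant return vector $\mu\ne0$ and a constant invertible volatility matrix $\sigma$. A portfolio is a progressively measurable $\R^d$-valued process $\theta$ with $\int_0^T|\theta_s|^2ds<\infty$ a.s. The wealth, the benchmark and the factor evolve by
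\[
dV_s=\theta_s^\top(\mu\,ds+\sigma\,dW_s),\qquad dA_s=f(s,Z_s)\,ds,\qquad dZ_s=\mu_Z(Z_s)\,ds+\sigma_Z(Z_s)\gamma^\top dW_s,
\]
where $|\gamma|=1$. The following assumptions hold throughout.

\medskip
\noindent\Af: $f:[0,T]\times\R\to(0,\infty)$ is continuous, each $f(t,\cdot)$ is $C^2$, and $f_z$, $f_{zz}$ are bounded.

\smallskip
\noindent\AZ: $\mu_Z$ and $\sigma_Z$ are $C^2$, and their first and second derivatives are bounded.
\medskip

These are the assumptions of BLY. There, $\mu\neq0$ is implicit in (4.16), which divides by $|\sigma^{-1}\mu|$, and the bounds in \Af{} are used uniformly in $t$, as in (4.19). The function $\sigma_Z$ may vanish. We write
\[
\kappa:=\sigma^{-1}\mu,\qquad \alpha:=\tfrac12|\kappa|^2>0,\qquad \phi(z):=\sigma_Z(z)\,\kappa^\top\gamma .
\]
The tracking problem is to minimize $\Ex[C_0+\int_0^Te^{-\rho s}dC_s]$ over portfolios $\theta$ and adapted, right-continuous, non-decreasing processes $C\ge0$ such that $C+V\ge A$ on $[0,T]$.

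\section{Reflected Control Problem and HJB Equation}\label{sec:aux}

The cost equals $\Ex[e^{-\rho T}C_T+\rho\int_0^Te^{-\rho s}C_s\,ds]$. So for a given $\theta$ the smallest feasible injection, $C_s=\sup_{r\le s}(A_r-V_r)^+$, is the best one. The surplus $X=C+V-A$ is then reflected at zero by $L=C-C_0$, which leads to the following problem.

Put $\cD_T:=[0,T]\times\R\times[0,\infty)$ and $\cD:=[0,T)\times\R\times[0,\infty)$. Given $(t,z,x)\in\cD_T$, we let $s\in[0,T-t]$ denote the time elapsed since $t$, and we write $Z=Z^z$ for the factor with $Z_0=z$. The state equation is
\begin{equation}\label{eq:X}
X_s=x-\int_0^sf(t+r,Z_r)\,dr+\int_0^s\theta_r^\top(\mu\,dr+\sigma\,dW_r)+L_s\ \ge0,
\end{equation}
where $L$ is continuous and non-decreasing, $L_0=0$, and $L$ increases only when $X=0$. The admissible set $\mathcal U_t$ consists of the measurable feedback controls $\theta_s=\theta(t+s,Z_s,X_s)$ for which \eqref{eq:X} has a weak solution. The value function is
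\[
{\rm w}(t,z,x):=\sup_{\theta\in\mathcal U_t}J(\theta;t,z,x),\qquad J(\theta;t,z,x):=-\Ex\int_0^{T-t}e^{-\rho(t+s)}dL_s .
\]
Our statements about $J$ hold for every weak solution, so uniqueness for \eqref{eq:X} plays no role. The HJB equation for $v=e^{\rho t}{\rm w}$ is
\begin{equation}\label{eq:HJB}
\sup_{\theta\in\R^d}\cL^\theta v=0\ \text{ on }\cD,\qquad v_x(t,z,0)=1\ \text{ for }t<T,\qquad v(T,\cdot,\cdot)=0,
\end{equation}
where
\[
\cL^\theta v:=v_t-\rho v+(\theta^\top\mu-f)v_x+\tfrac12|\sigma^\top\theta|^2v_{xx}+\sigma_Z\theta^\top\sigma\gamma\,v_{xz}+\mu_Zv_z+\tfrac12\sigma_Z^2v_{zz}.
\]
Where $v_{xx}<0$, maximizing this quadratic in $\theta$ turns the equation into
\begin{equation}\label{eq:HJB2}
v_t-\rho v-\alpha\frac{v_x^2}{v_{xx}}-\phi\frac{v_xv_{xz}}{v_{xx}}+\mu_Zv_z+\frac{\sigma_Z^2}{2}\Big(v_{zz}-\frac{v_{xz}^2}{v_{xx}}\Big)-fv_x=0 .
\end{equation}
Below, $C^{1,2,2}$ includes continuity of the mixed space derivative, derivatives on a boundary are one-sided, and $c$ denotes a constant that may change from line to line.

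\section{Dual Problem and Risk-Neutral Representation}\label{sec:dual}

The Legendre transform in $x$ formally turns \eqref{eq:HJB} into a linear problem for $y\in(0,1]$:
\begin{equation}\label{eq:dual}
\begin{cases}
\hat v_t-\rho\hat v+\rho y\hat v_y+\alpha y^2\hat v_{yy}-\phi y\hat v_{yz}+\mu_Z\hat v_z+\frac12\sigma_Z^2\hat v_{zz}=fy,& t<T,\\[2pt]
\hat v_y(t,z,1)=0,\qquad \hat v(T,z,y)=0 .
\end{cases}
\end{equation}
For $u\ge0$ define
\[
b_s:=\kappa^\top W_s+(\alpha-\rho)s,\qquad m_s:=\max_{r\le s}(-b_r),\qquad K^u_s:=(m_s-u)^+,\qquad R^u_s:=u+b_s+K^u_s .
\]
Thus $R^u$ is $u+b$ reflected at zero. The candidate solution of BLY is
\begin{equation}\label{eq:vhat}
\hat v(t,z,e^{-u}):=-\Ex\int_0^{T-t}e^{-\rho s-R^u_s}f(t+s,Z_s)\,ds,\qquad \hat v(t,z,0):=0 .
\end{equation}
This is $e^{\rho t}h(t,z,u)$ for the function $h$ in their (4.14), where the pair $(Z,\kappa^\top W)$ is represented by two independent Brownian motions.

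Let $H_s:=e^{-\kappa^\top W_s-\alpha s}$ and $d\Qx:=H_T\,d\Px$. Then $\widetilde W_s:=W_s+\kappa s$ is a $\Qx$-Brownian motion on $[0,T]$, and
\[
dZ_s=(\mu_Z-\phi)(Z_s)\,ds+\sigma_Z(Z_s)\gamma^\top d\widetilde W_s,\qquad db_s=-(\alpha+\rho)\,ds+\kappa^\top d\widetilde W_s .
\]
Under $\Qx$ the process $\Pi_s:=(t+s,Z_s,u+b_s)$ therefore has the generator
\[
\cA:=\alpha\partial_{uu}+\cA_0,\qquad \cA_0:=\partial_t+(\mu_Z-\phi)\partial_z+\tfrac12\sigma_Z^2\partial_{zz}+\phi\,\partial_{zu}-(\alpha+\rho)\partial_u ,
\]
whose coefficients do not depend on $u$. Let $\tau_u:=\inf\{s\ge0:u+b_s=0\}$ and $\tau_\infty:=\infty$. For $u\in[0,\infty]$ put $\eta_u:=\tau_u\wedge(T-t)$ and
\begin{equation}\label{eq:g}
g(t,z,u):=\EQ\int_0^{\eta_u}f(t+s,Z_s)\,ds,\qquad G(t,z,u):=\int_0^\infty e^{-q}g(t,z,u+q)\,dq .
\end{equation}
Then $g(t,z,0)=0$. At $u=\infty$ both $g$ and $G$ equal the price of the remaining benchmark increments,
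\begin{equation}\label{eq:xi}
\xi(t,z):=\EQ\int_0^{T-t}f(t+s,Z_s)\,ds=\Ex\int_0^{T-t}e^{-\rho s-b_s}f(t+s,Z_s)\,ds ,
\end{equation}
which is positive for $t<T$. Since
\[
e^{-\rho s-R^u_s}=H_se^{-(u\vee m_s)}=H_se^{-u}\int_0^\infty e^{-q}\mathbf 1_{\{s<\tau_{u+q}\}}\,dq,
\]
Tonelli's theorem gives
\begin{equation}\label{eq:vG}
\hat v(t,z,e^{-u})=-e^{-u}G(t,z,u).
\end{equation}

The next three results are proved in Section~\ref{sec:proofs}. Write $\cD^\infty:=[0,T)\times\R\times[0,\infty]$, and for $\eps>0$ write
\[
F^\eps(t,z,u):=\frac1\eps\int_0^\eps F(t,z,u+q)\,dq .
\]

\begin{lemma}\label{lem:tan}
We have $\xi\in C^{1,2}([0,T]\times\R)$. The functions $g,g_t,g_z,g_{zz}$ exist and are continuous on $\cD^\infty$, and
\[
0\le g\le\xi\le c(1+|z|),\qquad |g_t|\le c(1+z^2),\qquad |g_z|+|g_{zz}|\le c .
\]
\end{lemma}

\begin{proposition}\label{prop:normal}
{\rm(a)} The functions $\xi$, $G$ and $g^\eps$ belong to $C^{1,2,2}(\cD)$ and solve $\cA F=-f$.

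{\rm(b)} We have $g\in C^1(\cD)$ and $0<g_u\le c(1+z^2)$ on $\cD$. Moreover, $g_u$ extends continuously to $\cD^\infty$, with value $0$ at $u=\infty$.
\end{proposition}

\begin{corollary}\label{cor:dual}
The function $\hat v$ is continuous on $[0,T]\times\R\times[0,1]$, is $C^{1,2,2}$ on $[0,T)\times\R\times(0,1]$, and solves \eqref{eq:dual}. It is the only classical solution with polynomial growth in $(z,\ln y)$. For $t<T$ and $y=e^{-u}$,
\begin{equation}\label{eq:dict}
\hat v_y=-g,\qquad y\hat v_{yy}=g_u>0,\qquad \hat v_{yz}=-g_z .
\end{equation}
In particular, $\hat v(t,z,\cdot)$ is strictly convex for $t<T$. As $y\downarrow0$, the three quantities in \eqref{eq:dict} tend to $-\xi$, $0$ and $-\xi_z$.
\end{corollary}

\section{Optimal Portfolio and Verification Theorem}\label{sec:verify}

The region below the threshold and the threshold surface are
\[
\cO:=\{(t,z,x)\in\cD:\ 0\le x<\xi(t,z)\},\qquad \Sigma:=\{(t,z,x)\in\cD:\ x=\xi(t,z)\}.
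\]

\begin{theorem}[Verification theorem]\label{thm:main}
Assume \Af, \AZ{} and $\mu\ne0$. On $\cD_T$ define
\[
v(t,z,x):=\inf_{y\in(0,1]}\{\hat v(t,z,y)+xy\}.
\]
\begin{itemize}
\item[{\bf(i)}] We have $v\in C(\cD_T)\cap C^1(\cD)\cap C^{1,2,2}(\cD\setminus\Sigma)$. On $\cO$, we have $v<0$ and $v_{xx}<0$, and \eqref{eq:HJB2} holds. On $\cD_T\setminus\cO$, we have $v=0$. The function $v$ satisfies the Neumann and terminal conditions in \eqref{eq:HJB}. It solves the equation in \eqref{eq:HJB} classically off $\Sigma$ and in the viscosity sense on $\Sigma$.

\item[{\bf(ii)}] Define the feedback function
\begin{equation}\label{eq:theta}
\theta^*:=\begin{cases}
-(\sigma\sigma^\top)^{-1}\dfrac{v_x\mu+v_{xz}\sigma_Z\sigma\gamma}{v_{xx}}&\text{on }\cO,\\[10pt]
(\sigma\sigma^\top)^{-1}\lim\limits_{y\downarrow0}\big(y\hat v_{yy}\,\mu-\hat v_{yz}\,\sigma_Z\sigma\gamma\big)=\sigma_Z\xi_z\,(\sigma^\top)^{-1}\gamma&\text{on }\cD_T\setminus\cO .
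\end{cases}
\end{equation}
For every $(t,z,x)\in\cD$, equation \eqref{eq:X} with the feedback $\theta^*$ has a strong solution, so $\theta^*\in\mathcal U_t$. For every $\theta\in\mathcal U_t$,
\[
J(\theta;t,z,x)\le J(\theta^*;t,z,x)=e^{-\rho t}v(t,z,x)={\rm w}(t,z,x).
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:changes}
Theorem~\ref{thm:main} and Corollary~\ref{cor:dual} contain Theorem~5.1 of BLY with three changes. Second derivatives are not claimed on $\Sigma$. The exponent in \eqref{eq:xi} has $-b_s$ where their (5.3) has $+b_s$. The second line of \eqref{eq:theta} is the negative of the second line of their (5.4). Section~\ref{sec:sharp} shows that none of these changes can be avoided.
\end{remark}

\begin{remark}
The proof of the upper bound does not use the feedback form of $\theta$. Since the optimal state is a strong solution, the tracking problem of Section~\ref{sec:model} is solved on the given probability space. Its value is $(A_0-V_0)^+-v(0,Z_0,(V_0-A_0)^+)$.
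\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf(i)} By Lemma~\ref{lem:tan} and Proposition~\ref{prop:normal}(b), for $t<T$ the map $g(t,z,\cdot)$ is an increasing homeomorphism of $[0,\infty]$ onto $[0,\xi(t,z)]$. Define $U:\cD\to[0,\infty]$ by
\[
g(t,z,U(t,z,x))=x\wedge\xi(t,z).
\]
This map has a closed graph and a compact target, so it is continuous. It is finite exactly on $\cO$, and it is $C^1$ there by the implicit function theorem.

By \eqref{eq:dict}, the unique minimizer of $\hat v+xy$ over $y\in[0,1]$ is $y^*=e^{-U}$. Hence $v=0$ off $\cO$. By \eqref{eq:vG} and Lemma~\ref{lem:tan}, $\hat v_t$ and $\hat v_z$ are continuous up to $y=0$. An increment of $v$ between two points lies between the two increments of $\hat v+xy$ obtained by freezing $y$ at either minimizer. As $y^*$ is continuous, it follows that $v\in C^1(\cD)$ and
\[
v_x=y^*,\qquad v_t=\hat v_t(t,z,y^*),\qquad v_z=\hat v_z(t,z,y^*).
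\]
In particular $v_x(t,z,0)=1$, and $v<0$ on $\cO$ because $v_x>0$ there. Also, \eqref{eq:vG} gives
\begin{equation}\label{eq:bound}
-\xi\le v\le0,
\end{equation}
so $v$ is continuous at $t=T$, with value zero.

On $\cO$ we may differentiate the identity $\hat v_y(t,z,y^*)=-x$ and the formulas for $v_x$ and $v_z$. With the derivatives of $\hat v$ evaluated at $y^*$, this gives
\begin{equation}\label{eq:second}
v_{xx}=-\frac1{\hat v_{yy}}<0,\qquad v_{xz}=-\frac{\hat v_{yz}}{\hat v_{yy}},\qquad v_{zz}=\hat v_{zz}-\frac{\hat v_{yz}^2}{\hat v_{yy}} .
\end{equation}
Together with $v=\hat v-y^*\hat v_y$, these identities turn \eqref{eq:dual} into \eqref{eq:HJB2}. Where $x>\xi$, the equation in \eqref{eq:HJB} holds because $v=0$.

Finally, let a smooth function $\psi$ touch $v$ at a point of $\Sigma$. At that point $v$ and its gradient vanish, so $\psi=\psi_z=\psi_x=0$. If $\psi\le v$, then $\psi\le0$. Hence $\psi_t\le0$, the Hessian in $(z,x)$ is negative semidefinite, and $\cL^\theta\psi\le0$ for all $\theta$. If $\psi\ge v$, then $\psi_t\ge0$ and $z\mapsto\psi(t,z,\xi(t,z))$ has a minimum at the point. The choice $\sigma^\top\theta=\sigma_Z\xi_z\gamma$ then gives
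\[
\cL^\theta\psi=\psi_t+\tfrac12\sigma_Z^2\big(\xi_z^2\psi_{xx}+2\xi_z\psi_{xz}+\psi_{zz}\big)\ge0 .
\]
These are the two viscosity inequalities.

\medskip
{\bf(ii)} \emph{Admissibility.} By \eqref{eq:dict} and \eqref{eq:second}, both lines of \eqref{eq:theta} say that
\begin{equation}\label{eq:thetag}
\sigma^\top\theta^*(t,z,x)=(g_u\kappa+\sigma_Zg_z\gamma)(t,z,U(t,z,x))\qquad\text{on }\cD .
\end{equation}
Note that $\mu\,ds+\sigma\,dW_s=\sigma\,d\widetilde W_s$. Since $\cA\xi=-f$, It\^o's formula gives
\begin{equation}\label{eq:dxi}
d\xi(t+s,Z_s)=-f\,ds+\sigma_Z\xi_z\gamma^\top d\widetilde W_s .
\end{equation}
If $x\ge\xi(t,z)$, it follows that $X_s=x-\xi(t,z)+\xi(t+s,Z_s)$ and $L=0$ solve \eqref{eq:X} with the feedback $\theta^*$. If $x<\xi(t,z)$, put $u=U(t,z,x)$ and
\begin{equation}\label{eq:explicit}
X_s:=g(t+s,Z_s,R^u_s),\qquad L_s:=\int_0^sg_u(t+r,Z_r,0)\,dK^u_r .
\end{equation}
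For $s<T-t$, Proposition~\ref{prop:normal}(a) and It\^o's formula give
\[
dg^\eps(t+s,Z_s,R^u_s)=-f\,ds+(g^\eps_u\kappa+\sigma_Zg^\eps_z\gamma)^\top d\widetilde W_s+g^\eps_u\,dK^u_s .
\]
As $\eps\downarrow0$, the functions $g^\eps,g^\eps_z,g^\eps_u$ converge to $g,g_z,g_u$ locally uniformly on $\cD$. So the integrals converge in probability, and the same formula holds for $g$. It extends to $s=T-t$ because its integrands are pathwise bounded and $0\le g\le\xi$. Since $U(t+s,Z_s,X_s)=R^u_s$ for $s<T-t$, this formula is \eqref{eq:X} with the feedback \eqref{eq:thetag}. The process $L$ is non-decreasing, and it increases only when $R^u=0$, in which case $X=0$.

\smallskip
\emph{Upper bound.} Take any control $\theta$ and any solution $(X,L)$ of \eqref{eq:X}. Put
\[
\Delta_s:=X_s-\xi(t+s,Z_s),\qquad \zeta:=\inf\{s\ge0:\Delta_s\ge0\}.
\]
Then $\zeta\le T-t$, because $\xi(T,\cdot)=0$. We claim that
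\begin{equation}\label{eq:verif}
-\Ex\int_0^\zeta e^{-\rho s}dL_s\le v(t,z,x),\qquad\text{with equality if }\theta=\theta^* .
\end{equation}
If $x\ge\xi(t,z)$, both sides vanish. Otherwise let $\zeta_n$ be the first time at which $\Delta_s\ge-1/n$ or $|Z_s|+\int_0^s|\theta_r|^2dr\ge n$. Then $\zeta_n\uparrow\zeta$, and for large $n$ the state stays in a compact subset of $\cO$ up to $\zeta_n$. It\^o's formula and the Neumann condition give
\[
\Ex\big[e^{-\rho\zeta_n}v(t+\zeta_n,Z_{\zeta_n},X_{\zeta_n})\big]-\Ex\int_0^{\zeta_n}e^{-\rho s}dL_s=v(t,z,x)+\Ex\int_0^{\zeta_n}e^{-\rho s}\cL^{\theta_s}v\,ds .
\]
The last integrand is non-positive, and it vanishes for the maximizer $\theta^*$. The first term tends to zero by \eqref{eq:bound} and dominated convergence, since $v(t+\zeta,Z_\zeta,X_\zeta)=0$. Monotone convergence now gives \eqref{eq:verif}. As $L$ is non-decreasing, $J(\theta;t,z,x)\le e^{-\rho t}v(t,z,x)$.

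\smallskip
\emph{Optimality.} It remains to show that $L$ is constant after $\zeta$ for any solution with the feedback $\theta^*$. Define $\Qx$ as before on the space carrying this solution. By \eqref{eq:dxi},
\begin{equation}\label{eq:Delta}
d\Delta_s=(\sigma^\top\theta_s-\sigma_Z\xi_z\gamma)^\top d\widetilde W_s+dL_s .
\end{equation}
For $\theta=\theta^*$ both terms vanish on $\{\Delta>0\}$. It\^o's formula for $(\Delta^+)^3$ then shows that $\Delta^+$ is constant. So $\Delta^-=\Delta^+-\Delta$ is a non-negative local $\Qx$-supermartingale, hence a supermartingale. It vanishes at $\zeta$, and therefore stays at zero. Thus $X_s\ge\xi(t+s,Z_s)>0$ on $[\zeta,T-t)$, and $L_{T-t}=L_\zeta$. The equality case of \eqref{eq:verif} completes the proof.
\end{proof}

\section{Sharpness and an Illustrative Example}\label{sec:sharp}

We now justify the three changes listed in Remark~\ref{rem:changes}, starting with the regularity on $\Sigma$.

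\begin{proposition}\label{prop:notC2}
Under the assumptions of Theorem~\ref{thm:main}, for all $t<T$, $z\in\R$ and $\beta>0$,
\[
\lim_{x\uparrow\xi(t,z)}\frac{v_x(t,z,x)}{(\xi(t,z)-x)^\beta}=+\infty .
\]
Hence $v_{xx}$ exists at no point of $\Sigma$, and $v_x$ is not even H\"older continuous there.
\end{proposition}

\begin{proof}
Write $x=g(t,z,u)$, so that $v_x=e^{-u}$ and $u\to\infty$. By \eqref{eq:g}, the Cauchy--Schwarz inequality and the Gaussian bound for a Brownian maximum, for $u\ge(\alpha+\rho)T$ we have
\[
\xi(t,z)-x\le c(1+|z|)\,\Qx(m_T\ge u)^{1/2}\le c(1+|z|)\exp\Big(-\frac{(u-(\alpha+\rho)T)^2}{8\alpha T}\Big).
\]
This is $o(e^{-u/\beta})$. The last assertion follows because $v_x=0$ on $\Sigma$.
\end{proof}

BLY obtain $C^2$ regularity on $\Sigma$ from the limit $\hat v_{yy}\to+\infty$ in their (5.5). That limit comes from the last term of their formula (7.6) for $h_{uu}$. This term arises from differentiating $e^{-R}$ in $u$, and it should carry a minus sign.

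Next, the portfolio on the threshold is forced. Start from $x=\xi(t,z)$. The value is zero, so any optimal control has $L\equiv0$. Then $X+\int f\,ds$ is a non-negative local $\Qx$-martingale, while $\xi+\int f\,ds$ is a $\Qx$-martingale. So $\Delta$ is a $\Qx$-supermartingale with $\Delta_0=0\le\Delta_{T-t}$, which implies $\Delta\equiv0$. By \eqref{eq:Delta}, $\sigma^\top\theta=\sigma_Z\xi_z\gamma$ almost everywhere. This is the sign in \eqref{eq:theta}.

Finally, take $f\equiv1$. The threshold \eqref{eq:xi} is $T-t$, the cash needed to cover the remaining growth of the benchmark. Formula (5.3) of BLY would give $\int_0^{T-t}e^{2(\alpha-\rho)s}ds$, which is different unless $\alpha=\rho$. In this example the law of the Brownian maximum makes the solution explicit. With $k=\alpha+\rho$ and $\Phi$ the standard normal distribution function,
\[
g(t,u)=\int_0^{T-t}\Big[\Phi\Big(\frac{u-ks}{\sqrt{2\alpha s}}\Big)-e^{ku/\alpha}\,\Phi\Big(\frac{-u-ks}{\sqrt{2\alpha s}}\Big)\Big]ds .
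\]
Below the threshold, the optimal surplus is $g(t+s,R^u_s)$ and the optimal portfolio is $g_u(t+s,R^u_s)(\sigma\sigma^\top)^{-1}\mu$.

\section{Proofs of the Dual Results}\label{sec:proofs}

We use two standard tools. The first is differentiability in the initial value \citep[Sections 2.5 and 2.8]{Krylov80}. Suppose the coefficients of a scalar SDE are $C^2$ with bounded first and second derivatives, as is the case for $Z$ under $\Qx$. Then, for every $p\ge2$, the map $z\mapsto Z^z$ is twice continuously differentiable from $\R$ to $L^p(\Qx;C[0,T])$. It has linear growth, and its derivatives $Z'$ and $Z''$ are bounded in that space, uniformly in $z$.

Consequently, let $\eta\le T$ be a random time and $\varphi$ a possibly random $C^2$ function, neither depending on $z$, with $\varphi(0),\varphi',\varphi''$ bounded by a constant. Then
\begin{equation}\label{eq:chain}
\partial_z\EQ\varphi(Z_\eta)=\EQ[\varphi'(Z_\eta)Z'_\eta],\qquad
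\partial_{zz}\EQ\varphi(Z_\eta)=\EQ[\varphi''(Z_\eta)(Z'_\eta)^2+\varphi'(Z_\eta)Z''_\eta],
\end{equation}
because the difference quotients converge in probability and are bounded in $L^2$.

The second tool is the strong Markov property. It shows that $F=\xi$ and $F=g$ satisfy
\begin{equation}\label{eq:M}
F(t,z,u)=\EQ\Big[F(\Pi_\eta)+\int_0^\eta f(t+s,Z_s)\,ds\Big]\qquad\text{for all stopping times }\eta\le\eta_u ,
\end{equation}
at every $(t,z,u)\in\cD$. For $q\ge0$ we have $\eta_u\le\eta_{u+q}$, so the translate $g(t,z,u+q)$ satisfies \eqref{eq:M} as well. By Tonelli's theorem, so does every average of such translates, in particular $g^\eps$ and $G^\eps$.

\begin{proof}[Proof of Lemma~\ref{lem:tan}]
Write $\xi(t,z)=\int_t^T\EQ f(s,Z^z_{s-t})\,ds$. Clearly $0\le g\le\xi\le c(1+|z|)$. By \eqref{eq:chain}, the first two $z$-derivatives of the integrand are bounded, and for each fixed $s$ they are continuous in $(t,z)$. So $\xi_z$ and $\xi_{zz}$ are bounded and continuous. Put $\ell:=(\mu_Z-\phi)f_z+\frac12\sigma_Z^2f_{zz}$. It\^o's formula for $f(s,\cdot)$ with $s$ fixed, followed by Fubini's theorem, gives
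\[
\xi(t,z)=\int_t^T\Big(f(r,z)+\int_r^T\EQ\ell(s,Z^z_{s-r})\,ds\Big)dr .
\]
The bracket is continuous in $(r,z)$ by dominated convergence, and it is bounded in absolute value by $c(1+z^2)$. Hence $\xi\in C^{1,2}$ and $|\xi_t|\le c(1+z^2)$.

Taking $F=\xi$ and $\eta=\eta_u$ in \eqref{eq:M} gives
\begin{equation}\label{eq:gxi}
g(t,z,u)=\xi(t,z)-\EQ\big[\xi(t+\tau_u,Z^z_{\tau_u});\ \tau_u<T-t\big],
\end{equation}
which also holds for $u=\infty$. The time $\tau_u$ does not depend on $(t,z)$. For a fixed $(t,z,u)\in\cD^\infty$, two facts hold almost surely. First, $\tau_u\ne T-t$, because $b_{T-t}$ has no atoms. Second, $\tau_{u'}\to\tau_u$ in $[0,\infty]$ as $u'\to u$, because $b$ is continuous and crosses a given level immediately after reaching it.

As $\xi(T,\cdot)=0$, the integrand in \eqref{eq:gxi}, indicator included, is Lipschitz in $t$ with constant $c(1+\sup_{s\le T}Z_s^2)$. It is differentiable unless $t=T-\tau_u$. By the first fact and \eqref{eq:chain}, we obtain $g_t$, $g_z$ and $g_{zz}$ by differentiating under the expectation. On $\{\tau_u<T-t\}$ the resulting integrands are
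\[
\xi_t,\qquad \xi_zZ'_{\tau_u},\qquad \xi_{zz}(Z'_{\tau_u})^2+\xi_zZ''_{\tau_u},
\]
with the derivatives of $\xi$ evaluated at $(t+\tau_u,Z_{\tau_u})$. This gives the stated bounds. Along any sequence converging in $\cD^\infty$, these integrands and the one in \eqref{eq:gxi} converge in probability, by the two facts, and they are bounded in $L^2$. This gives continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Any $F\in C^{1,2,2}(\cD)$ satisfying \eqref{eq:M} solves $\cA F=-f$. Otherwise $\cA F+f$ would have a strict sign near some point with $u>0$, and Dynkin's formula at the exit time from a small neighbourhood of that point would contradict \eqref{eq:M}. In particular $\cA\xi=-f$.

\smallskip
\emph{The missing derivative.} From $G=e^u\int_u^\infty e^{-q}g(t,z,q)\,dq$ we get
\begin{equation}\label{eq:Gu}
G_u=G-g,\qquad G_{zu}=G_z-g_z .
\end{equation}
By Lemma~\ref{lem:tan}, every derivative in $\cA_0G$ therefore exists and is continuous on $\cD^\infty$. Moreover $|\cA_0G|\le c(1+z^2)$, and $\cA_0G=\cA\xi=-f$ at $u=\infty$. The average $G^\eps$ is thus $C^{1,2,2}$. It satisfies \eqref{eq:M}, so $\cA G^\eps=-f$. Since $\cA_0$ commutes with averaging in $u$, this equation reads
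\[
\alpha\,\frac{G_u(t,z,u+\eps)-G_u(t,z,u)}{\eps}=-f(t,z)-(\cA_0G)^\eps(t,z,u).
\]
Let $\eps\downarrow0$. The continuous function $G_u(t,z,\cdot)$ has a continuous right derivative, so it is $C^1$, and
\[
\alpha G_{uu}=-f-\cA_0G .
\]
Thus $G\in C^{1,2,2}(\cD)$ and $\cA G=-f$. By \eqref{eq:Gu}, $g_u=G_u-G_{uu}$ exists. It is continuous on $\cD^\infty$, is bounded by $c(1+z^2)$, and vanishes at $u=\infty$. Hence $g\in C^1(\cD)$. With Lemma~\ref{lem:tan}, this shows that $g^\eps\in C^{1,2,2}(\cD)$, and then \eqref{eq:M} gives $\cA g^\eps=-f$.

\smallskip
\emph{Its sign.} Fix $t<T$ and $z$. Choose a smooth function $\chi$ with compact support in $(-\infty,T)\times\R^2$ that equals $1$ near $(t,z,0)$, and put $\psi:=u\chi$. Since $f$ is continuous and positive, $|\cA\psi|\le Nf$ on $\cD_T$ for some constant $N>0$. As $\psi(\Pi_{\eta_u})=0$, Dynkin's formula gives, for small $u$,
\[
u=\psi(t,z,u)=-\EQ\int_0^{\eta_u}\cA\psi(\Pi_s)\,ds\le Ng(t,z,u).
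\]
So $g_u(t,z,0)>0$ for all $t<T$ and all $z$. For $u>0$, apply \eqref{eq:M} to the translate of $g$ by $\eps$, with $\eta=\eta_u$:
\[
g(t,z,u+\eps)-g(t,z,u)=\EQ\big[g(t+\tau_u,Z_{\tau_u},\eps);\ \tau_u<T-t\big].
\]
Divide by $\eps$ and use Fatou's lemma. Since $\alpha>0$, the event $\{\tau_u<T-t\}$ has positive probability, and so
\[
g_u(t,z,u)\ge\EQ\big[g_u(t+\tau_u,Z_{\tau_u},0);\ \tau_u<T-t\big]>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
By \eqref{eq:vG}, $\hat v(t,z,y)=-yG(t,z,-\ln y)$. The regularity follows from Proposition~\ref{prop:normal} and the bound $|\hat v|\le y\xi$. Equation \eqref{eq:Gu} gives \eqref{eq:dict}, and hence the limits as $y\downarrow0$. The Neumann condition holds because $g(t,z,0)=0$. On substituting, the left side of the equation in \eqref{eq:dual} becomes $-y\cA G=fy$.

Uniqueness is the usual Feynman--Kac argument, as in BLY. The process $Y=e^{-R^u}$ satisfies $dY_s=Y_s(\rho\,ds-\kappa^\top dW_s-dK^u_s)$, and $K^u$ increases only when $Y=1$. So for any classical solution $\tilde v$ of \eqref{eq:dual}, the process
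\[
e^{-\rho s}\tilde v(t+s,Z_s,Y_s)-\int_0^se^{-\rho r}Y_rf(t+r,Z_r)\,dr
\]
is a local $\Px$-martingale. Under polynomial growth in $(z,\ln y)$ its supremum is integrable. Taking expectations at $s=T-t$ shows that $\tilde v$ is given by \eqref{eq:vhat}.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under \Af, \AZ{} and $\mu\ne0$, the solution of the tracking problem is described by one function, the stopped price $g$. Its exponential average gives the dual value, its inverse gives the marginal value of capital, and its gradient gives the optimal portfolio. Its limit at infinity is the superhedging threshold. The Gaussian speed of that limit is the reason why the value function is $C^1$, and no smoother, across the threshold. The regularity argument uses the constant market price of risk, which makes the passage time the same for every initial value of the factor. It does not cover a market price of risk that depends on the factor.

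\end{document}
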